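# Channel averaging and the exact invariances of Gabor scattering

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Gabor scattering is designed to separate the qualities of a sound. Its time-averaged first layer should discard the envelope, and its second layer, averaged over time and over all frequency channels, should discard the pitch. This paper determines exactly what these averages discard. Consider one column of the averaged output of any layer, and let $N$ be the number of samples on which it depends. For overlapping windows and roughly twofold zero padding in the earlier layers, a column with at least $10N$ entries is shown to determine almost every signal up to an explicit group. In the first layer this group is generated by global phase and conjugate time reversal. In every later layer it contains, in addition, only conjugation and the frequency shifts of the Gabor lattice. The factor $10$ is independent of the depth and of the number of averaged moduli, whereas $2N-2$ entries are almost never enough. A lower stability bound and consequences for musical tones are derived.

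## 2 Introduction

Scattering transforms alternate between a filter bank and the modulus, and obtain their invariances by averaging [1, 2]. Bammer, Dörfler and Harar [3] built such a transform from Gabor frames and called it Gabor scattering (GS). For harmonic tones they derived approximate formulas for the first two layers, which they interpret as invariance with respect to the envelope and with respect to frequency. Their implementation adds an unusual step: the second-layer spectrograms of all first-layer channels are averaged into one. After a further average in time this gives the feature called Out C. The time-averaged first layer is called Out B.

Such formulas identify changes of a signal that have little effect on an output. They do not say which changes have none. Here we ask: *which signals have the same Out B, and which have the same Out C?* One might expect a large family. Out C does not record which channel a modulation came from, and each of its entries is a sum of thousands of moduli.

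### 2.1 Phase Retrieval and Pooling

Without averaging, the question belongs to phase retrieval. Jaganathan, Eldar and Hassibi [4] proved that almost every signal is determined up to a global phase by a spectrogram with overlapping, zero-padded windows. For a generic window, Bendory, Cheng and Edidin [5] need fewer than $4N$ magnitudes. Mallat and Waldspurger [6] proved uniqueness for the modulus of the Cauchy wavelet transform. In all these results each magnitude is observed separately, at a known position.

The closest result with averaging is due to Bruna, Szlam and LeCun [7]. They show that $4N$ sums of moduli determine every vector in $\mathbb R^N$ up to sign, if the frame vectors are independent Gaussians. This concerns a single layer and relies on the randomness of the frame.

For a Gabor frame, the difference of two averaged outputs is a linear combination of square roots of polynomials. Binyamini, Kiro, Logunov, Novikov and Zakharov [8, Theorem 1.3] recently improved the exponential bound for the number of zeros of such a combination to $4n^3d+n$, for $n$ linearly independent roots of positive polynomials of degree $d$. This approach would require a number of frequencies that is cubic in the number of averaged moduli. We know of no earlier uniqueness result for channel-averaged scattering.

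### 2.2 Invariance Induced by Averaging

Our main result, Proposition 1, shows that for almost every signal the averages have only the obvious symmetries. It needs five output values per real degree of freedom, however many moduli are averaged. It holds for fixed windows on the usual frequency grid and at every depth. By Proposition 2, the number of values is optimal up to a constant factor.

The proof first shows that two signals with the same averages have the same summands, in an unknown order. The tool is Lemma 4, which compares two estimates for the degree of a field extension. Bézout's inequality bounds this degree from above, while every average that fails to reveal its summands forces it up. The order of the summands is then restored one layer at a time.

Section 3 fixes the setting, Section 4 contains the results, and Section 5 discusses their limits.

## 3 Materials and Methods

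### 3.1 Averaged Gabor Scattering

We work with sampled signals, as the implementation in [3] does, and write $[n]=\{0,\dots,n-1\}$. Fix a depth $\ell\ge1$. Layer $k\in\{1,\dots,\ell\}$ has the following ingredients:

- a window $g_k:[L_k]\to(0,\infty)$ with $g_k(n)=g_k(L_k-1-n)$;
- an integer time step $a_k$ with $4\le a_k\le L_k-2$;
- a Fourier length $M_k$ and a set of channels $H_k$.

We take $H_1=\mathbb Z/M_1\mathbb Z$. Later layers have real input, so for $k\ge2$ we take $H_k=\{h\in\mathbb Z:0<h<M_k/2\}$.

The output-generating atom is a symmetric function $\phi:[R]\to(0,\infty)$ with $R\ge2$. Put
$$N_\ell=R,\qquad N_{k-1}=a_k(N_k-1)+L_k,\qquad N=N_0 .$$
One output column then depends on exactly $N$ samples. Note that $N_{k-1}\ge4N_k$.

**Definition 1 (Rows and Segments).** For $u\in\mathbb C^{N_{k-1}}$, $m\in[N_k]$ and $h\in\mathbb Z$, let
$$F_mu(\zeta)=\sum_{n\in[L_k]}g_k(n)\,u(a_km+n)\,\zeta^n,\qquad \lambda_{m,h}(u)=F_mu\big(e^{-2\pi ih/M_k}\big).$$
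We call the $\lambda_{m,h}$ the *forms* of layer $k$. Up to unimodular factors they are the Gabor coefficients. Let $\mathcal B^k=H_1\times\dots\times H_k$ and $\mathcal B^0=\{\emptyset\}$. The *rows* $f_q$, $q\in\mathcal B^k$, of layer $k$ of a signal $f\in\mathbb C^N$ are defined by
$$f_\emptyset=f,\qquad f_{q,h}(m)=|\lambda_{m,h}(f_q)| .$$
A *segment* of layer $k$ is a pair $\alpha=(q,m)\in\mathcal B^{k-1}\times[N_k]$. Its *spectrum* is the function $P_\alpha(h)=f_{q,h}(m)^2$ on $H_k$.

**Definition 2 (Averaged Output).** The averaged output of layer $\ell$ is
$$O_\ell f(h)=\sum_{q\in\mathcal B^{\ell-1}}\ \sum_{m\in[R]}\phi(m)\,f_{q,h}(m),\qquad h\in H_\ell. \tag{1}$$

Up to normalization and before resampling, $O_1$ is one column of Out B, and $O_2$ is one column of Out C without its entries at $h=0$ and $h=M_2/2$.

For $u\in\mathbb C^n$ let $u^*(j)=\overline{u(n-1-j)}$. We apply the same operation to the coefficient vectors of polynomials of degree less than $L_k$. The symmetry of the window gives
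$$F_m(u^*)=(F_{N_k-1-m}u)^*,\qquad\text{hence}\qquad (f^*)_q=(f_q)^*. \tag{2}$$

**Definition 3 (Symmetry Groups).** The group $G_1$ is generated by $f\mapsto f^*$ and the maps $f\mapsto cf$, $|c|=1$. For $\ell\ge2$, the group $G_\ell$ is generated by $G_1$, the conjugation $f\mapsto\bar f$ and the modulation $f(n)\mapsto e^{2\pi in/M_1}f(n)$.

Conjugation and modulation permute the rows of layer 1. Together with (2), this shows that $O_\ell$ is $G_\ell$-invariant. The group acts by isometries, and each nonzero orbit is a finite union of circles.

Write $\theta=2\pi h/M_k$. The spectra of layer $k$ lie in the space $\mathcal P_k$, where
$$\mathcal P_1=\operatorname{span}\{e^{in\theta}:|n|<L_1\},\qquad \mathcal P_k=\operatorname{span}\{\cos n\theta:n\in[L_k]\}\quad(k\ge2).$$
Put $d_1=2L_1-1$ and $x=e^{i\theta}$ in layer 1, and $d_k=L_k$ and $x=\cos\theta$ in later layers. Then $x$ is injective on $H_k$. The space $\mathcal P_k$ consists of the polynomials in $x$ of degree less than $d_k$, multiplied by $x^{1-L_1}$ if $k=1$. Hence the values at any $d_k$ channels can be prescribed freely, and they determine an element of $\mathcal P_k$ for all real $\theta$.

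Except in Proposition 2, we assume
$$|H_k|\ge d_k+2\qquad(1\le k\le\ell). \tag{3}$$
This holds whenever $M_k\ge2L_k+5$.

### 3.2 Signal Model

Let $\mathbb F$ be the algebraic closure in $\mathbb C$ of the field generated by the values of $g_1,\dots,g_\ell$ and $\phi$.

**Definition 4 (Generic Signal).** A signal $f\in\mathbb C^N$ is *generic* if the $2N$ numbers $f(n),\overline{f(n)}$ are algebraically independent over $\mathbb F$.

Since $\mathbb F$ is countable, almost every signal is generic. The same is true within the tone model of [3]. A sampled tone with $J\ge2$ harmonics has the form
$$f(n)=\sum_{j=1}^JA_j(t_n)\,e^{2\pi ij\xi_0t_n},\qquad t_n=n+1,\quad 0\le A_j\le 1/j. \tag{4}$$
If $\xi_0$ is irrational, then $e^{2\pi i\xi_0t_n}$ and $e^{4\pi i\xi_0t_n}$ span $\mathbb C$ over $\mathbb R$. The real-linear map from the envelope samples $A_j(t_n)$ to $f$ is therefore onto, and almost every choice of these samples gives a generic signal.

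### 3.3 Algebraic Tools

We use two classical facts.

**(K)** Let $E\subset\mathbb C$ be a field. Nonzero numbers that have their squares in $E$ and lie in distinct cosets of $E^\times$ are linearly independent over $E$. This is part of Kummer theory [9, Chapter VI, §8].

We call $s_1,\dots,s_n$ *independent square roots* over $E$ if their squares lie in $E$ and no nonempty subproduct does. By (K), the $2^n$ subproducts then form a basis of $E(s_1,\dots,s_n)$. Consequently an embedding of $E$ extends to this field by any choice of square roots of the images of the $s_i^2$.

**(B)** Let $Z\subset\mathbb C^n$ be an irreducible variety and $p$ a polynomial of degree at most $\delta$, where $\delta\ge1$. The degrees of the irreducible components of $Z\cap\{p=0\}$ add up to at most $\delta\deg Z$. This is Bézout's inequality [10].

## 4 Theoretical Results

### 4.1 Gabor Scattering of Generic Signals

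#### 4.1.1 Independence of the Coefficients

Let $K_k$ be the field generated over $\mathbb F$ by the entries of $f$, of $\bar f$ and of the rows of layers $1,\dots,k$. The vectors $z=f$, $\tilde z=\bar f$ and $X_q=f_q$ solve the quadratic equations
$$X_h(m)^2=\lambda_{m,h}(z)\,\lambda_{m,-h}(\tilde z),\qquad X_{q,h}(m)^2=\lambda_{m,h}(X_q)\,\lambda_{m,-h}(X_q)\quad(q\ne\emptyset). \tag{5}$$

**Lemma 1 (Independence).** *Let $f$ be generic and $1\le k\le\ell$.*

*(a) The entries of any one row, or of any two distinct rows, of layer $k$ are algebraically independent over $\mathbb F$. In particular they are positive.*

*(b) The entries of all rows of layer $k$ are independent square roots over $K_{k-1}$.*

*Proof. Step 1:* For up to four distinct residues $h$ modulo $M_k$, the forms $\lambda_{m,h}$, $m\in[N_k]$, are linearly independent. Indeed, consider the smallest $m$ that occurs in a linear relation. The first four samples of this segment belong to no later segment, and their coefficients give a nonsingular Vandermonde system.

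By the same argument, a nonzero combination of the forms $\lambda_{m,\pm h}$ with fixed $h$ involves one of the first two samples of its first segment and one of the last two samples of its last segment. So it is never a coordinate functional.

It follows that the forms entering one or two rows in (5) are linearly independent functions of the one or two parent rows, or of $(z,\tilde z)$ if $k=1$. Each entry uses its own pair of forms. Part (a) follows by induction on $k$.

*Step 2:* A *configuration of depth $k$* is a complex solution of (5) for layers $1,\dots,k$ in which all entries of all $X_q$ are nonzero. Near a configuration, the $X_q$ are holomorphic functions of $(z,\tilde z)$. By Step 1 and induction, any one or two rows of the same layer define a submersion there.

We claim the following for $1\le k<\ell$. *Given $q\in\mathcal B^k$ and a vector $\xi\in\mathbb C^{N_k}$ without zero entries, there is a configuration of depth $k$ with $X_q=\xi$ in which no form of layer $k+1$ vanishes on any other row of layer $k$.*

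It suffices to achieve $X_q=\xi$. Every other row of layer $k$ is a submersion on the local manifold $\{X_q=\xi\}$, so a small perturbation within this manifold gives the second property.

For $k=1$ and $q=h$, consider the affine space on which $\lambda_{m,h}(z)=\lambda_{m,-h}(\tilde z)=\xi(m)$ for all $m$. By Step 1 it is nonempty, and the forms belonging to the other channels are nonconstant on it. Choose a point where none of them vanishes.

For $k>1$ and $q=(p,h)$, Step 1 likewise gives a vector $\eta$ with $\lambda_{m,\pm h}(\eta)=\xi(m)$ for all $m$, on which no coordinate and no form $\lambda_{m,\pm h'}$, $h'\in H_k\setminus\{h\}$, vanishes. Apply the claim for $k-1$ to $p$ and $\eta$.

In both cases all right-hand sides of (5) in layer $k$ are nonzero. Choosing square roots proves the claim.

*Step 3:* We prove (b) by induction. In layer 1, the square of a nonempty product of distinct entries is a product of pairwise nonproportional linear forms in the independent variables $f,\bar f$. By unique factorization it is not a square in $K_0$.

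Assume (b) up to layer $k$. The square $\Pi$ of a nonempty product of distinct entries of layer $k+1$ is a product of distinct factors $\lambda_{m,\pm h}(f_q)$. Pick one factor $\lambda(f_q)$. By Step 1 there is a vector $\xi\in\ker\lambda$ on which no coordinate and no other form vanishes. Take the configuration from Step 2 for $q$ and $\xi$.

By the induction hypothesis, the substitution $f\mapsto z$, $\bar f\mapsto\tilde z$, $f_p\mapsto X_p$ embeds $K_k$ in the field of meromorphic germs at this configuration. The germ $\lambda(X_q)$ vanishes to order exactly one, because $X_q$ is a submersion. The other factors of $\Pi$ do not vanish. A germ of odd order is not a square, so $\Pi$ is not a square in $K_k$. ∎

#### 4.1.2 Restoring the Order

Averaging removes the labels of segments and channels. The next lemma shows that no spectrum can be assembled from values that belong to different segments.

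**Lemma 2 (Order of Channels).** *Let $f$ be generic, $Q\in\mathcal P_k$, and $S\subset H_k$ with $|S|>d_k$. Suppose that*
$$Q(h)=\rho_h\,P_{\alpha(h)}(\tau(h))\qquad(h\in S),$$
*where $\rho_h\in\mathbb F\setminus\{0\}$, and the pairs $(\alpha(h),\tau(h))$ of a segment and a channel of layer $k$ are distinct.*

*(a) The segment $\alpha(h)$ does not depend on $h$.*

*(b) Suppose also that $S=H_k$ and all $\rho_h=1$. If $k=1$, then $\tau(h)=h_0\pm h$ with fixed $h_0$ and fixed sign. If $k\ge2$, then either $\tau$ is the identity, or $M_k$ is even and $\tau(h)=M_k/2-h$ for all $h$.*

**Remark 1.** Recovering lost labels from relations among generic measurements is an idea from rigidity theory [11]. Step 2 below is a variant of the description of the automorphisms of Reed–Solomon codes [12].

*Proof.* We drop the index $k$ from $a,d,g,L,M$.

*Step 1:* We prove (a) together with the following assertion: for each $p\in\mathcal P_k$, the function $h\mapsto\rho_hp(\tau(h))$ agrees on $S$ with an element of $\mathcal P_k$. Both statements reduce to subsets of size $d+1$, so let $|S|=d+1$.

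The restrictions of $\mathcal P_k$ to $S$ are characterized by a single relation $\sum_hb_hp(h)=0$, in which all $b_h\in\mathbb F$ are nonzero. With $c_h=b_h\rho_h$ we get
$$\sum_{h\in S}c_hP_{\alpha(h)}(\tau(h))=0. \tag{6}$$
For each path $q$ that occurs, let $(q,m_q)$ be the earliest of its segments in (6), and put $I_q=\{h\in S:\alpha(h)=(q,m_q)\}$. It suffices to find $q$ such that
$$\sum_{h\in I_q}c_h\,p(\tau(h))=0\qquad\text{for all }p\in\mathcal P_k. \tag{7}$$
Indeed, $\tau$ is injective on $I_q$ and any $d$ evaluations are independent. So (7) forces $I_q=S$, and both statements follow. Put $\theta_h=2\pi\tau(h)/M$.

If $k=1$, then (6) is a polynomial identity in $f,\bar f$. The sample $f(am_\emptyset)$ occurs only in the earliest segment. The coefficients of $\overline{f(am_\emptyset)}f(am_\emptyset+n)$ and of its conjugate give $\sum_{I_\emptyset}c_he^{\mp in\theta_h}=0$ for $n\in[L]$. This is (7).

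If $k\ge2$, write (6) as $\sum_q\Psi_q(f_q)=0$, with quadratic forms $\Psi_q$ over $\mathbb F$. The squares $f_q(n)^2$ lie in $K_{k-2}$. By Lemma 1(b), the number $1$ and the products $f_q(n)f_q(n')$, $n<n'$, are linearly independent over that field. Hence every $\Psi_q$ is diagonal. The coefficient of $f_q(am_q)f_q(am_q+n)$ gives $\sum_{I_q}c_h\cos n\theta_h=0$ for $1\le n<L$. With $\gamma_q=\sum_{I_q}c_h$, this says that
$$\sum_{h\in I_q}c_h\,p(\cos\theta_h)=\frac{\gamma_q}{\pi}\int_0^\pi p(\cos\theta)\,d\theta \tag{8}$$
for every polynomial $p$ of degree less than $L$. If some $\gamma_q$ vanishes, we have (7).

Suppose that none vanishes. Then $2|I_q|\ge L$ for every $q$, since otherwise $p(x)=\prod_{I_q}(x-\cos\theta_h)^2$ would contradict (8). As $3L/2>L+1$, at most two paths occur. By Lemma 1(a), each $\Psi_q$ is then the zero form. But its coefficient of $f_q(am_q)^2$ is $g(0)^2\gamma_q\neq0$, a contradiction.

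*Step 2:* In (b), Step 1 shows that $\tau$ is a permutation of $H_k$ and that $p\circ\tau\in\mathcal P_k$ for all $p\in\mathcal P_k$.

Let $Z\subset H_k$ have $d-2$ elements. The functions in $\mathcal P_k$ that vanish on $Z$ are the products of a fixed function $b_Z$, which has no other zeros, with affine functions of $x$. Both $(xb_{\tau Z})\circ\tau$ and $b_{\tau Z}\circ\tau$ are of this kind. Dividing them gives $x\circ\tau=\mu_Z(x)$ outside $Z$, where $\mu_Z$ is a Möbius transformation.

If $Z'$ arises from $Z$ by exchanging one element, then $\mu_Z$ and $\mu_{Z'}$ agree at three points by (3), so they coincide. Hence one Möbius transformation $\mu$ satisfies $x\circ\tau=\mu(x)$ on all of $H_k$.

If $k=1$, then $\mu$ permutes the $M$-th roots of unity. It therefore maps the unit circle to itself and preserves or reverses the cyclic order. This gives $\tau(h)=h_0\pm h$.

If $k\ge2$, then $x\circ\tau\in\mathcal P_k$, so $\mu$ agrees with a polynomial of degree less than $d$ at more than $d$ points. After clearing the denominator we see that the two agree identically. Thus $\mu$ is affine, with real coefficients. If it is increasing, $\tau$ is the identity.

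If $\mu$ is decreasing, it reflects the set of nodes $\cos(2\pi h/M)$, so the first and last gaps between the nodes are equal. For odd $M$ these gaps are $2\sin\frac{3\pi}M\sin\frac\pi M$ and $2\sin\frac{2\pi}M\sin\frac\pi M$, which differ because $M>6$. So $M$ is even and $\tau(h)=M/2-h$. ∎

The spectrum of a segment determines its samples only up to a phase and the reflection of zeros in the unit circle [13]. Overlap removes this ambiguity when the positions of the segments are known [4, 5]. We need a version in which neither the positions nor the rows are known.

**Lemma 3 (Order of Segments).** *Let $f$ be generic and $v\in\mathbb C^{N_{k-1}}$. Suppose there are distinct segments $(q_m,j_m)$ of layer $k$ and numbers $\rho_m>0$ such that*
$$|F_mv|=\rho_m\,|F_{j_m}f_{q_m}|\quad\text{on the unit circle},\qquad m\in[N_k].$$
*Then all $q_m$ equal one path $q$. Moreover, either $j_m=m$ for all $m$ and $v=cf_q$, or $j_m=N_k-1-m$ for all $m$ and $v=cf_q^*$. In both cases $|c|=\rho_0$.*

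*Proof.* Put $L=L_k$, and write $V[n]$ for the coefficients of a polynomial $V$.

*Step 1:* Let $Y=F_jf_q$, and let $V$ have degree less than $L$ and satisfy $|V|=\rho|Y|$ on the circle, with $\rho>0$. Then $VV^*=\rho^2YY^*$. So $V[0]V[L-1]\ne0$, and the roots of $V$ are among those of $YY^*$. In particular, every ratio of coefficients of $V$ is algebraic over the field generated by $\mathbb F$, the samples in $Y$ and their conjugates.

Fix one or two rows of layer $k-1$, including $f_q$. Call a number *free of* a given sample if it is algebraic over the field generated by $\mathbb F$, all other samples of these rows and their conjugates. We claim the following implications.

| | free of the first sample in $Y$ | free of the last sample in $Y$ |
|---|---|---|
| $V[L-2]/V[L-1]$ | $V\in\mathbb CY$ | $V\in\mathbb CY^*$ |
| $V[1]/V[0]$ | $V\in\mathbb CY^*$ | $V\in\mathbb CY$ |

It suffices to prove the upper left entry, since we may replace $V$ by $V^*$ and $Y$ by $Y^*$.

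Let $r_i$ be the roots of $Y$, and let $\tilde r_i$ be those of the polynomial $\bar Y$ with conjugated coefficients. For $k\ge2$ the row is real, and we take $\tilde r_i=r_i$. The $r_i$ and $Y[L-1]$ are algebraically independent over $\mathbb F$. For $k=1$ they remain so together with the $\tilde r_i$ and $\bar Y[L-1]$. The roots of $Y^*$ are the numbers $1/\tilde r_i$, so
$$-\frac{V[L-2]}{V[L-1]}=\sum_i\Big(\epsilon_ir_i+\frac{\tilde\epsilon_i}{\tilde r_i}\Big),\qquad \epsilon_i,\tilde\epsilon_i\in\{0,1\},\quad\sum_i(\epsilon_i+\tilde\epsilon_i)=L-1 .$$

By genericity and Lemma 1(a), there is a derivation $\partial$ over $\mathbb F$ with $\partial Y[0]=\partial\bar Y[0]=1$ that annihilates all other samples and their conjugates. It extends to algebraic elements, and by hypothesis it annihilates the left-hand side. Since $\partial r_i=-1/Y'(r_i)$ and $\partial\tilde r_i=-1/\bar Y'(\tilde r_i)$, we obtain
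$$\sum_i\frac{\epsilon_i}{Y'(r_i)}=\sum_i\frac{\tilde\epsilon_i}{\tilde r_i^{\,2}\,\bar Y'(\tilde r_i)} .$$
This is an identity of rational functions in the roots and the leading coefficients. Multiply it by $r_i-r_{i'}$ and set $r_i=r_{i'}$. The result is $\epsilon_i-\epsilon_{i'}=0$ if $k=1$, and $\epsilon_i-\epsilon_{i'}=(\tilde\epsilon_i-\tilde\epsilon_{i'})/r_{i'}^2$ if $k\ge2$. In both cases all $\epsilon_i$ are equal.

If they were all zero, then $V\in\mathbb CY^*$ and the ratio would be $\bar Y[1]/\bar Y[0]$, which is not free of the first sample. So they are all one, and $V\in\mathbb CY$.

*Step 2:* Put $V_m=F_mv$ and $Y_m=F_{j_m}f_{q_m}$. Consecutive segments of $v$ share at least two samples. Hence $V_m[L-2]/V_m[L-1]$ is an $\mathbb F$-multiple of a ratio of coefficients of $V_{m+1}$. By Step 1, applied to the rows $f_{q_m}$ and $f_{q_{m+1}}$, it is free of every sample that does not occur in $Y_{m+1}$. Likewise, $V_{m+1}[1]/V_{m+1}[0]$ is free of every sample that does not occur in $Y_m$.

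If $q_m\ne q_{m+1}$, the table makes $V_m$ a multiple of both $Y_m$ and $Y_m^*$. These are not proportional, so all $q_m$ coincide. The table now gives:

- if $j_m<j_{m+1}$, then $V_m\in\mathbb CY_m$ and $V_{m+1}\in\mathbb CY_{m+1}$;
- if $j_m>j_{m+1}$, then $V_m\in\mathbb CY_m^*$ and $V_{m+1}\in\mathbb CY_{m+1}^*$.

The two cases cannot occur for neighbouring values of $m$. So the permutation $m\mapsto j_m$ of $[N_k]$ is monotone. By (2), we get $F_mv=c_mF_mu$ for all $m$, with $u=f_q$ in the increasing case and $u=f_q^*$ in the decreasing case. The segments overlap and $u$ has no zero entries, so all $c_m$ are equal. ∎

#### 4.1.3 Undoing the Average

**Lemma 4 (Sums of Square Roots).** *Let $K\subset\mathbb C$ be a field, and let $T,T',H$ be finite sets with $|T|=|T'|=t\ge1$. Assume the following.*

- *The numbers $s_{\alpha h}$, for $\alpha\in T$ and $h\in H$, are positive and are independent square roots over $K$.*
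- *The set $W\subset\mathbb C^n$ has dimension at most $D$ and is the zero set of $\kappa$ polynomials over $K$ of degree at most two.*
- *The $Q_{\beta h}$, for $\beta\in T'$ and $h\in H$, are polynomials over $K$ of degree at most two.*

*Let $w_0\in W$ satisfy, for some choice of the square roots,*
$$\sum_{\beta\in T'}\sqrt{Q_{\beta h}(w_0)}=\sum_{\alpha\in T}s_{\alpha h}\qquad(h\in H). \tag{9}$$
*Then $Q_{\beta h}(w_0)\in\{s_{\alpha h}^2:\alpha\in T\}$ for at least $t(|H|-4D)-3\kappa$ pairs $(\beta,h)$.*

**Remark 2.** Clearing the roots from one equation in (9) costs a factor $2^t$ in the degree, and the same equation supplies $t$ independent square roots. These two effects balance. For this reason the number of equations needed does not grow with $t$.

*Proof. Step 1:* We replace $w_0$ by a solution of controlled algebraic degree. Let
$$\Gamma_h=\prod_{\epsilon\in\{\pm1\}^{T'}}\Big(\sum_\alpha s_{\alpha h}-\sum_\beta\epsilon_\beta\sqrt{Q_{\beta h}}\Big).$$
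This is a polynomial of degree at most $2^t$ over $K(s_{\alpha h}:\alpha\in T)$, and $\Gamma_h(w_0)=0$. Let $\Delta$ be the product of those polynomials $Q_{\beta h}-s_{\alpha h}^2$ that do not vanish at $w_0$.

To *cut* an irreducible variety $Z$ by a polynomial $p$ means to pass to an irreducible component of $Z\cap\{p=0\}$. Starting from $\mathbb C^n$, we make three kinds of cuts.

1. Cut by the $\kappa$ equations of $W$, keeping $w_0$ each time. The dimension is now at most $D$.
2. As long as some $\Gamma_h$ does not vanish identically on the current variety, cut by it and keep $w_0$. Each cut lowers the dimension, so the set $H_0$ of indices used has at most $D$ elements.
3. As long as the current variety $Z$ has positive dimension, some coordinate $w_i$ is nonconstant on $Z\setminus\{\Delta=0\}$. Its image is constructible, hence cofinite, and so contains a rational number $c$. Cut by $w_i-c$, keeping a point where $\Delta\ne0$.

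We end with a single point $w$ such that $\Delta(w)\ne0$ and $\Gamma_h(w)=0$ for every $h\in H$. Since $\Delta(w)\ne0$, every equality $Q_{\beta h}(w)=s_{\alpha h}^2$ also holds at $w_0$. It therefore suffices to count these equalities at $w$.

All polynomials used in the cuts have coefficients in $E_0=K(s_{\alpha h}:\alpha\in T,\ h\in H_0)$. By (B), at most $2^{\kappa+t|H_0|}$ varieties can be reached by cutting with this sequence of polynomials. The automorphisms of $\mathbb C$ over $E_0$ permute them. So $w$ has at most that many conjugates, and $E=E_0(w)$ satisfies
$$[E:E_0]\le2^{\kappa+t|H_0|}. \tag{10}$$

*Step 2:* For $h\notin H_0$, divide $T$ into classes according to the coset $s_{\alpha h}E^\times$. Let $t-\nu_h$ be the number of classes. Exactly $2^{\nu_h}$ subsets of $T$ meet every class in an even number of elements, and the product of the $s_{\alpha h}$ over such a subset lies in $E$.

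Multiplying one such product for each $h\notin H_0$ gives $2^{\sum\nu_h}$ elements of $E$. They are linearly independent over $E_0$, because all the $s_{\alpha h}$ are independent square roots over $K$. By (10),
$$\sum_{h\notin H_0}\nu_h\le\kappa+t|H_0|. \tag{11}$$

*Step 3:* Fix $h\notin H_0$. Since $\Gamma_h(w)=0$, there are numbers $s'_\beta$ with $(s'_\beta)^2=Q_{\beta h}(w)\in E$ and $\sum_\beta s'_\beta=\sum_\alpha s_{\alpha h}$. By (K), this equality holds separately within each coset of $E^\times$.

The $s_{\alpha h}$ are positive, so each of their $t-\nu_h$ cosets contains at least one $s'_\beta$. At most $\nu_h$ of these cosets belong to more than one $\alpha$, and at most $\nu_h$ belong to more than one $\beta$. In each of the remaining cosets, of which there are at least $t-3\nu_h$, we have $s'_\beta=s_{\alpha h}$.

Summing over $h\notin H_0$ and using (11), we find at least
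$$t(|H|-|H_0|)-3(\kappa+t|H_0|)\ge t(|H|-4D)-3\kappa$$
pairs. ∎

### 4.2 Invariance

**Proposition 1 (Exact Invariances of Layer $\ell$).** *Let $\ell\ge1$, assume (3), and let $|H_\ell|\ge10N$. For every generic $f\in\mathbb C^N$ and every $f'\in\mathbb C^N$,*
$$O_\ell f'=O_\ell f\quad\Longleftrightarrow\quad f'\in G_\ell f .$$

**Remark 3.** Nothing is assumed about $f'$. For $\ell=1$, a single time-averaged magnitude spectrum determines the waveform up to $G_1$. For $\ell=2$, the channel average loses in addition only the origin and the direction of the frequency axis. Further layers lose nothing more.

*Proof.* We have already seen that $O_\ell$ is $G_\ell$-invariant. Suppose that $O_\ell f'=O_\ell f$. Write $P'_\beta$ for the spectra of $f'$, and put $\phi_\alpha=\phi(m)$ for a segment $\alpha=(q,m)$ of layer $\ell$.

*Step 1:* We show that the weighted spectra $\phi_\alpha^2P_\alpha$ and $\phi_\beta^2P'_\beta$ of layer $\ell$ agree up to order. Cancel equal pairs from the two sums (1) for as long as possible. This leaves sets of segments $T$ for $f$ and $T'$ for $f'$, of the same size $t$. Suppose that $t\ge1$.

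We apply Lemma 4 with $K=K_{\ell-1}$, $H=H_\ell$ and $s_{\alpha h}=\phi_\alpha\sqrt{P_\alpha(h)}$. Lemma 1 gives the first hypothesis. As variables we take $z$, $\tilde z$ and the entries of $X_p$, where $p$ runs through the nonempty initial parts of the paths occurring in $T'$, including the paths themselves.

Let $W$ be defined by the equations (5) for these rows. Their number is
$$\kappa\le t(N_1+\dots+N_{\ell-1})\le tN/3,$$
and $\kappa=0$ if $\ell=1$. Only finitely many points of $W$ lie over each $(z,\tilde z)$, so we may take $D=2N$. For $\beta=(q,m)\in T'$, let $Q_{\beta h}$ be $\phi_\beta^2$ times the right-hand side of (5) for the entry $X_{q,h}(m)$. The signal $f'$ and its rows give a point $w_0\in W$ that satisfies (9).

Lemma 4 yields at least $2Nt$ pairs if $\ell=1$, and at least $Nt$ pairs if $\ell\ge2$. We have $d_1<2N$, and $d_\ell\le N_{\ell-1}<N$ for $\ell\ge2$. So some $\beta\in T'$ satisfies
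$$\phi_\beta^2P'_\beta(h)=\phi_{\alpha(h)}^2P_{\alpha(h)}(h),\qquad\alpha(h)\in T,$$
for more than $d_\ell$ channels $h$. By Lemma 2(a), $\alpha(h)$ is constant. The two weighted spectra therefore coincide and could have been cancelled. This contradiction shows that $t=0$.

*Step 2:* By Step 1, Lemma 3 applies to every row $v=f'_p$ of layer $\ell-1$, with $\rho_m=\phi(j_m)/\phi(m)$. Since $\phi$ is symmetric, $|c|=1$ in both cases of that lemma. For $\ell=1$ this proves $f'\in G_1f$.

For $\ell\ge2$ the rows are nonnegative, so $c=1$. Each row of $f'$ uses up all segments of one row of $f$. Hence the following statement holds for $k=\ell-1$:

> $(\ast_k)$ There is a permutation $\sigma$ of $\mathcal B^k$ such that each $f'_q$ equals $f_{\sigma(q)}$ or $f_{\sigma(q)}^*$.

*Step 3:* Assume $(\ast_k)$. It gives a bijection $(\beta,h)\mapsto(\alpha_\beta(h),\tau_\beta(h))$ of the pairs of a segment and a channel of layer $k$, such that
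$$P'_\beta(h)=P_{\alpha_\beta(h)}(\tau_\beta(h)). \tag{12}$$
By Lemma 2(a), $\alpha_\beta$ does not depend on $h$. Thus $\beta\mapsto\alpha_\beta$ is a permutation of the segments.

Let $k\ge2$. The rows of layer $k-1$ are positive for $f$ and nonnegative for $f'$. So the coefficient of $\cos\theta$ is positive in $P_{\alpha_\beta}$ and nonnegative in $P'_\beta$. The substitution $h\mapsto M_k/2-h$ changes the sign of this coefficient. By Lemma 2(b), $\tau_\beta$ must therefore be the identity.

Hence the spectra of layer $k$ agree up to order, and Lemma 3 gives $(\ast_{k-1})$ as in Step 2. By descending induction, $(\ast_1)$ holds.

*Step 4:* Consider (12) for $k=1$ and the first segment $\beta$. Here $\tau_\beta=\sigma$. The segment $\alpha_\beta(h)$ is the first one if $f'_h=f_{\sigma(h)}$, and the last one if $f'_h=f_{\sigma(h)}^*$. Since it does not depend on $h$, either all rows are reversed or none is. By Lemma 2(b), $\sigma(h)=h_0\pm h$.

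After applying an element of $G_\ell$ to $f'$, we may therefore assume that $f'_h=f_h$ for all $h$. Lemma 3 with $k=1$ and $j_m=m$ now gives $f'=cf$ with $|c|=1$. ∎

**Remark 4.** The proof also covers real signals $f,f'\in\mathbb R^N$, where $f$ has algebraically independent entries over $\mathbb F$. Define $H_1$, $\mathcal P_1$ and $d_1$ as in the later layers, and put $\tilde z=z$ in (5). In Lemma 2, the coefficients of $f(am_\emptyset)f(am_\emptyset+n)$ give (7) for $k=1$. In Lemmas 2(b) and 3, the first layer falls under the real case. The resulting group is generated by the change of sign, time reversal and, if $\ell\ge2$ and $M_1$ is even, multiplication by $(-1)^n$.

**Corollary 1 (Tones).** *Assume the hypotheses of Proposition 1, and let $\xi_0\ne\xi_0'$ lie in $(0,\frac12)$, with $\xi_0$ irrational. For almost every choice of the envelope samples, the tone (4) is determined by $O_\ell f$ up to $G_\ell$. Moreover, the tone $f'$ with the same envelopes and fundamental frequency $\xi_0'$ has a different output.*

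*Proof.* The first claim follows from Section 3.2 and Proposition 1. If $f'\in G_\ell f$, then $|f'(0)|^2$ equals $|f(0)|^2$ or $|f(N-1)|^2$. Both are nontrivial polynomial equations in the envelope samples. In the first, the coefficients of $A_1(t_0)A_2(t_0)$ are $2\cos2\pi\xi_0'$ and $2\cos2\pi\xi_0$, which differ. In the second, the two sides involve different variables. So both hold only on a null set. ∎

**Proposition 2 (Necessary Number of Channels).** *If $|H_\ell|\le2N-2$, then for almost every $f\in\mathbb C^N$ the set $\{f':O_\ell f'=O_\ell f\}$ contains infinitely many $G_\ell$-orbits.*

**Remark 5.** If the squares $f_{q,h}(m)^2$ are averaged in (1), the output lies in a real space of dimension at most $d_\ell\le2N-2$. The proof below then applies for every $M_\ell$. So Proposition 1 fails for averaged power spectra, however many channels are used.

*Proof.* The map $O_\ell$ on $\mathbb C^N=\mathbb R^{2N}$ is semialgebraic. It is therefore smooth, with locally constant rank, on an open set $\Omega$ of full measure [14]. The rank is at most $2N-2$. By the constant rank theorem, the level set through any $f\in\Omega$ contains a manifold of dimension at least two. Finitely many circles cannot cover it. ∎

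### 4.3 Stability

Deformation stability bounds the change of an output from above. Proposition 1 gives a bound from below, valid for all deformations.

**Corollary 2 (Lower Stability Bound).** *Under the hypotheses of Proposition 1, for almost every $f$ there is $c(f)>0$ such that*
$$\|O_\ell f'-O_\ell f\|_2\ge c(f)\min_{\gamma\in G_\ell}\|\gamma f'-f\|_2\qquad\text{for all }f'\in\mathbb C^N .$$

*Proof.* Let $f$ be generic and lie in the set $\Omega$ from the previous proof. Its level set is one-dimensional by Proposition 1, so the kernel of the differential of $O_\ell$ at $f$ is $\mathbb R\,if$.

Suppose that the quotient of the left-hand side by the minimum tends to zero along a sequence $f'_n\notin G_\ell f$. We may assume that the minimum is attained at the identity. Then $f'_n-f$ is orthogonal to $if$ in $\mathbb R^{2N}$.

The map $O_\ell$ is continuous and positively homogeneous, and by (3) it vanishes only at $0$. Hence $\|O_\ell f'\|_2\ge c\|f'\|_2$ for some $c>0$, and the sequence is bounded. Each of its limit points has the same output as $f$, so it lies in $G_\ell f$. By our normalization, $f'_n\to f$.

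A limit point of $(f'_n-f)/\|f'_n-f\|_2$ is then a unit vector in the kernel of the differential that is orthogonal to $if$. This is impossible. ∎

### 4.4 Examples

**Exceptional signals.** Genericity cannot be dropped. The clicks $\delta_0/g_1(0)$ and $\delta_1/g_1(1)$ meet only the first segment and have the same first layer. All their outputs agree, but they lie in different orbits.

**Size of the bounds.** The synthetic experiment in [3] uses $L_1=500$, $a_1=250$, $L_2=50$, $a_2=10$ and $R=5$. With these lengths, one column of Out C depends on $N=22{,}750$ samples. The choice $M_2=50$ made there falls under Proposition 2.

Now keep the lengths and time steps, and refine only the frequency grids. For $M_1=1001$, each entry of the column is a sum of $5005$ moduli, and Proposition 1 applies once the column has $227{,}500$ entries. The general zero bound of [8], for the $10{,}010$ square roots of degree-$49$ polynomials in a difference of two outputs, is about $2\cdot10^{14}$.

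## 5 Discussion and Future Work

We have determined the exact invariances of the averaged GS outputs at every depth, for almost all sampled signals and a sufficiently fine frequency grid. The averages over time and over channels lose only the group $G_\ell$, and this group stops growing at the second layer. For generic signals, any further exact invariance of an implementation comes from its coarse frequency grid or from resampling. There is no conflict with the estimates in [3], which are approximate and concern slowly varying envelopes.

Two questions remain open. The first is the exact number of output values needed, which lies between $2N-1$ and $10N$. The second is quantitative. Our proof gives neither an efficient reconstruction algorithm nor a useful value of $c(f)$, and we expect this constant to be very small for nearly stationary tones. Its dependence on the envelopes and on the number of averaged moduli would measure how closely the approximate invariances of GS approach exact ones.
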